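# A Short Convergence Proof for Joint Schemes of Online Computation and Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang and Shanbhag proposed two projection schemes that solve a monotone variational inequality while estimating its parameter by least squares. We prove convergence in mean of both schemes from one elementary estimate. In the merely monotone case, the usual proof follows the path of Tikhonov-regularized solutions. We replace this path by a line segment, which removes the lemmas about the path and the slow-variation condition on the regularization parameter. The original theorems omit a hypothesis on the estimates and are false without it. We state the missing hypotheses, show by example that they are needed, and derive them from excitation conditions.

## I. INTRODUCTION

Many optimization and equilibrium problems must be solved while their data are still being estimated. A firm in a Cournot market, for instance, learns the demand curve only by producing and observing prices. Such problems can be written as variational inequalities. Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and a map $H:K\to\mathbb R^n$, the problem VI$(K,H)$ asks for $x^*\in K$ with

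$$H(x^*)^T(x-x^*)\ge 0\qquad\text{for all }x\in K. \tag{1}$$

Jiang and Shanbhag [1] take $H=F(\cdot;\theta^*)$ with $\theta^*$ unknown, and use a least-squares estimate $\theta^k$ in step $k$ of a projection method. Their main result asserts that $x^k\to x^*$ in mean and $\theta^k\to\theta^*$ in probability. It is stated for strongly monotone maps [1, Thm. 2] and, with a vanishing regularization $\epsilon_k$, for monotone maps [1, Thm. 6].

Earlier proofs for regularized schemes take two main routes. The first goes back to Bakushinskii and Polyak [2] and is used in [1], [3], [4]. It compares $x^k$ with the solution of VI$(K,H+\epsilon_kI)$. This requires a norm bound for these solutions, their convergence, and a bound on their increments. The increments are then absorbed through a condition linking $\epsilon_k$ to the steplength $\gamma_k$, such as

$$\frac{\epsilon_{k-1}-\epsilon_k}{\gamma_k\epsilon_k^2}\to0. \tag{2}$$

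The simplest version we know is that of Tatarenko and Hacker [5, Lemma 4 and Thm. 6], for a related scheme on a compact set without learning. It uses all of these ingredients.

The second route shows in turn that the trajectory is bounded, that its residual vanishes, and that it converges. It underlies Wittmann's theorem [6] and the analysis of regularized flows [7], [8]; see [9] for residual estimates for unconstrained explicit steps. In particular, Cominetti, Peypouquet and Sorin [7] showed that, in continuous time, bounded variation of the regularization parameter can replace (2).

We fix a single regularized solution $y$ and compare $x^k$ with a point that slides from $y$ to $x^*$ along a straight line. Averaging the inequalities satisfied by the two endpoints gives approximate strong monotonicity about this point, so one recursion handles both schemes. We need none of the three facts about the path, no contraction lemma, no residual estimate, and no condition (2). Holding one regularized solution fixed is a known device in fixed-point theory [10], where it is combined with a residual estimate. We are not aware of an earlier use of the segment.

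The statements in [1] require a correction. Their proofs assert, without justification, that the estimates are bounded and consistent, and the stated assumptions do not imply consistency. **As literally stated, both theorems are false.** We prove them with the learning premise made explicit:

- For [1, Thm. 2] we assume $\mathbb E\|\theta^k-\theta^*\|\to0$. This is less than the original proof takes for granted.
- For [1, Thm. 6] we assume $\mathbb E\|\theta^k-\theta^*\|=o(\epsilon_k)$. The last limit in the original proof needs this rate, and $O(\epsilon_k)$ is not enough.

Section II describes the model. Section III contains the convergence proofs and derives the two premises from excitation conditions. Section IV gives the counterexamples, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_K$ for the projection onto $K$, which is nonexpansive. A map $H$ is strongly monotone with constant $\mu>0$ if $(H(x)-H(y))^T(x-y)\ge\mu\|x-y\|^2$ on $K$, and monotone if this holds with $\mu=0$. The only result on variational inequalities that we quote is the basic existence theorem: if $H$ is continuous and strongly monotone on $K$, then VI$(K,H)$ has a unique solution [11, Thm. 2.3.3].

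## II. SOURCE PROBLEMS AND FRAMEWORK

### A. Source problems

Two applications motivate the model of [1]. In the first, one minimizes $\sum_i\theta_i^*h_i(x)$ with smooth convex $h_i$ and unknown nonnegative weights, so that $F(x;\theta)=\sum_i\theta_i\nabla h_i(x)$. The second is a Nash–Cournot game whose price function has unknown coefficients, and $F$ collects the players' marginal losses. In both, the observed quantity is linear in the unknown parameter.

### B. The variational inequality framework

Let $K\subseteq\mathbb R^n$ and $\Theta\subseteq\mathbb R^m$ be nonempty, closed and convex. Neither need be bounded. Let $F:K\times\Theta\to\mathbb R^n$, let $\theta^*\in\Theta$, and put

$$H(x)\triangleq F(x;\theta^*).$$

As in [1], VI$(K,H)$ is taken to be solvable. The map $H$ will be continuous, so the solution set is closed. We let $x^*$ be a solution of least norm.

The schemes start from a given $x^1\in K$. At step $k$ one observes

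$$\ell_k=g(x^k)^T\theta^*+\xi_k,$$

where $g:K\to\mathbb R^m$ is known and the $\xi_k$ are i.i.d. with mean zero. All maps and selections are assumed measurable, and $\mathcal F_k\triangleq\sigma(\xi_1,\dots,\xi_k)$.

## III. NOISE-CORRUPTED OBSERVATIONS

The estimate after $k$ observations, and its error, are

$$\theta^k\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{j=1}^k\big(\ell_j-g(x^j)^T\theta\big)^2,\qquad d_k\triangleq\|\theta^k-\theta^*\|. \tag{3}$$

We assume that each $d_k$ is integrable, as it is for the bounded estimates of [1]. Sections III-A and III-B use only the size of $\mathbb E[d_k]$, which is estimated in Section III-C.

### A. Strongly monotone mapping

**Assumption 1 (A1):** For every $\theta\in\Theta$, the map $F(\cdot;\theta)$ is strongly monotone with constant $\mu$ and Lipschitz with constant $L_x$. The map $F(x^*;\cdot)$ is Lipschitz with constant $L_\theta$.

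**Assumption 2 (A2):** $\gamma_k>0$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

**Algorithm 1:** With $\theta^k$ given by (3),
$$x^{k+1}=\Pi_K\big(x^k-\gamma_kF(x^k;\theta^k)\big).$$

The following lemma serves both schemes. Its last step is the standard unrolling of a scalar recursion (cf. [12, Sec. 2.2]).

**Lemma 1:** Let $\gamma_k,\mu_k>0$, with $\{\mu_k\}$ bounded, $\sum_k\gamma_k\mu_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Let
$$x^{k+1}=\Pi_K\big(x^k-\gamma_k(G_k+e_k)\big),$$
where $\|G_k\|\le C(1+\|x^k\|)$ for a constant $C$, and the $e_k$ are integrable with $\mathbb E\|e_k\|=o(\mu_k)$. Suppose that for every $r>0$ there is a deterministic sequence $\{z^k\}_{k\ge k_0}$ in $K$ such that $z^k\to x^*$, $\sum_k\|z^{k+1}-z^k\|<\infty$, and

$$G_k^T(x^k-z^k)\ge\mu_k\big(\|x^k-z^k\|^2-r^2\big). \tag{4}$$

Then $\mathbb E\|x^k-x^*\|\to0$.

*Proof:* By induction, each $x^k$ is integrable. Fix $r>0$ and put
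$$\phi(u)=\sqrt{\|u\|^2+r^2},\qquad V_k=\phi(x^k-z^k).$$
Since $V_k\ge r$, inequality (4) gives $G_k^T(x^k-z^k)\ge\mu_kV_k(V_k-2r)$. Since $\{z^k\}$ is also bounded, $\|G_k\|\le DV_k$ for a constant $D$. Applying $s\le(s^2+V_k^2)/(2V_k)$ and expanding the square, we get

$$
\begin{aligned}
\phi(x^k-z^k-\gamma_kG_k)&\le V_k-\frac{\gamma_kG_k^T(x^k-z^k)}{V_k}+\frac{\gamma_k^2\|G_k\|^2}{2V_k}\\
&\le p_kV_k+2r\gamma_k\mu_k,
\end{aligned}
$$

where $p_k\triangleq1-\gamma_k\mu_k+D^2\gamma_k^2$. Projection does not increase the distance to $z^k\in K$, and $\phi$ is 1-Lipschitz. Hence

$$V_{k+1}\le p_kV_k+2r\gamma_k\mu_k+\gamma_k\|e_k\|+\|z^{k+1}-z^k\|.$$

For large $k$ we have $\mathbb E\|e_k\|\le r\mu_k$ and $p_k\ge0$. Then $w_k\triangleq\mathbb E[V_k]-3r$ satisfies

$$w_{k+1}\le p_kw_k+c_k,\qquad c_k\triangleq3rD^2\gamma_k^2+\|z^{k+1}-z^k\|,$$

and $\sum_kc_k<\infty$. Because $p_k\le\exp(D^2\gamma_k^2-\gamma_k\mu_k)$, products of these factors are at most $P\triangleq\exp(D^2\sum_k\gamma_k^2)$, and $\prod_{k\ge N}p_k=0$. Unrolling from a large index $N$ gives $\limsup_kw_k\le P\sum_{k\ge N}c_k$. Letting $N\to\infty$ and using $z^k\to x^*$, we obtain $\limsup_k\mathbb E\|x^k-x^*\|\le3r$. This holds for every $r>0$. ∎

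**Theorem 2:** Suppose (A1) and (A2) hold and $\mathbb E[d_k]\to0$. Then Algorithm 1 satisfies $x^k\to x^*$ in mean and $\theta^k\to\theta^*$ in probability.

*Proof:* Write $F(x^k;\theta^k)=G_k+e_k$ with
$$G_k=F(x^k;\theta^k)-F(x^*;\theta^k)+H(x^*),\qquad e_k=F(x^*;\theta^k)-H(x^*).$$
By (A1), $\|G_k\|\le L_x\|x^k-x^*\|+\|H(x^*)\|$ and $\|e_k\|\le L_\theta d_k$. By (A1) and (1), $G_k^T(x^k-x^*)\ge\mu\|x^k-x^*\|^2$. Apply Lemma 1 with $z^k=x^*$ and $\mu_k=\mu$. The claim about $\theta^k$ follows from Markov's inequality. ∎

If the estimates lie in a fixed bounded set, as in [1], then $\mathbb E[d_k]\to0$ is equivalent to $\theta^k\to\theta^*$ in probability. The premise is then necessary for the conclusion as well as sufficient.

### B. Monotone mapping

Each of the next conditions is assumed in [1] or used in its proof. The other steplength restrictions of [1] are not needed.

**Assumption 3 (A3):** $H$ is monotone and Lipschitz. For every $x\in K$, the map $F(x;\cdot)$ is Lipschitz with constant $L_\theta$.

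**Assumption 4 (A4):** $\gamma_k,\epsilon_k>0$, the sequence $\{\epsilon_k\}$ is nonincreasing with limit $0$, $\sum_k\gamma_k\epsilon_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

**Algorithm 2:** With $\theta^k$ given by (3),
$$x^{k+1}=\Pi_K\big(x^k-\gamma_k(F(x^k;\theta^k)+\epsilon_kx^k)\big).$$

**Theorem 3:** Suppose (A3) and (A4) hold and $\mathbb E[d_k]=o(\epsilon_k)$. Then Algorithm 2 satisfies $x^k\to x^*$ in mean and $\theta^k\to\theta^*$ in probability.

*Proof:* The claim about $\theta^k$ again follows from Markov's inequality. For $x^k$ we apply Lemma 1 with
$$G_k=H(x^k)+\epsilon_kx^k,\qquad e_k=F(x^k;\theta^k)-H(x^k),\qquad\mu_k=\epsilon_k/2.$$
By (A3), $G_k$ has linear growth and $\|e_k\|\le L_\theta d_k$. It remains to find $\{z^k\}$ for a given $r>0$.

For some $\delta>0$, the solution $y$ of VI$(K,H+\delta I)$ satisfies $\|y\|^2>\|x^*\|^2-r^2$. Otherwise these solutions would have a cluster point, as $\delta\to0$, of norm less than $\|x^*\|$. By continuity that point would solve VI$(K,H)$, contrary to the choice of $x^*$. Fix such $\delta$ and $y$, and put

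$$z^k=\Big(1-\frac{\epsilon_k}{\delta}\Big)x^*+\frac{\epsilon_k}{\delta}\,y.$$

These points move monotonically along a line to $x^*$, so $\sum_k\|z^{k+1}-z^k\|<\infty$. For large $k$ we have $\epsilon_k\le\delta$, so that $z^k\in K$, and also $\|y\|^2-\|z^k\|^2\ge-r^2$.

For $x\in K$, monotonicity and the inequalities defining $x^*$ and $y$ give

$$H(x)^T(x-x^*)\ge0,\qquad H(x)^T(x-y)\ge-\delta\,y^T(x-y).$$

Average these with weights $1-\epsilon_k/\delta$ and $\epsilon_k/\delta$, and add $\epsilon_kx^T(x-z^k)$ to both sides:

$$
\begin{aligned}
(H(x)+\epsilon_kx)^T(x-z^k)&\ge\epsilon_k\big(x^T(x-z^k)-y^T(x-y)\big)\\
&=\frac{\epsilon_k}{2}\big(\|x-z^k\|^2+\|x-y\|^2+\|y\|^2-\|z^k\|^2\big)\\
&\ge\frac{\epsilon_k}{2}\big(\|x-z^k\|^2-r^2\big).
\end{aligned}
$$

At $x=x^k$ this is (4). ∎

### C. The least-squares estimates

The convergence proofs are now complete. This subsection supplies conditions under which their premises hold, a step absent from [1]. The argument is an in-expectation form of that of Lai and Wei [13].

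Write $g_j=g(x^j)$ and $A_k=I+\sum_{j\le k}g_jg_j^T$. Let $\lambda_k$ be the least eigenvalue of $A_k$.

**Proposition 4:** Suppose $\Theta$ has diameter $R<\infty$, $\|g\|\le B$ on $K$, and $\sigma^2\triangleq\mathbb E[\xi_1^2]<\infty$. For either algorithm:

1. If $\lambda_k/\log k\to\infty$ in probability, then $\mathbb E[d_k]\to0$.
2. If $\mathbb E[1/\lambda_k]\log k=o(\epsilon_k^2)$, then $\mathbb E[d_k]=o(\epsilon_k)$.

*Proof:* Put $S_k=\sum_{j\le k}\xi_jg_j$, $Q_k=S_k^TA_k^{-1}S_k$ and $\Delta=\theta^k-\theta^*$. The first-order condition for (3), tested at $\theta^*$, reads $\Delta^T(A_k-I)\Delta\le S_k^T\Delta$. Since $2S_k^T\Delta\le Q_k+\Delta^TA_k\Delta$, we get

$$\lambda_kd_k^2\le\Delta^TA_k\Delta\le2R^2+Q_k.$$

Both $g_k$ and $A_k$ are $\mathcal F_{k-1}$-measurable. Also $A_k\succeq A_{k-1}$ and $g_k^TA_k^{-1}g_k=1-\det A_{k-1}/\det A_k$. Using $1-t\le-\log t$, we obtain

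$$\mathbb E[Q_k\mid\mathcal F_{k-1}]=S_{k-1}^TA_k^{-1}S_{k-1}+\sigma^2g_k^TA_k^{-1}g_k\le Q_{k-1}+\sigma^2\log\frac{\det A_k}{\det A_{k-1}}.$$

Taking expectations and summing gives $\mathbb E[Q_k]\le m\sigma^2\log(1+kB^2)$. Hence $\mathbb E[\lambda_kd_k^2]=O(\log k)$.

In case 1, $\lambda_kd_k^2/\log k$ is bounded in probability, so $d_k\to0$ in probability. It also converges in mean, because $d_k\le R$. In case 2, use the Cauchy–Schwarz inequality $(\mathbb E[d_k])^2\le\mathbb E[\lambda_kd_k^2]\,\mathbb E[1/\lambda_k]$. ∎

For instance, if $m=1$ and $|g|$ is bounded away from zero, then $\lambda_k\ge ck$ for a constant $c>0$. Case 1 then applies, and so does case 2 for $\epsilon_k=k^{-b}$ with $0<b<1/2$.

## IV. COUNTEREXAMPLES

In both examples the noise is standard normal, $\Theta=[0,1]$, and (3) has a unique solution.

### A. Learning can stop

This is an instance of incomplete learning, a known phenomenon in adaptive control [14]. Take

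$$K=[0,1],\quad F(x;\theta)=x-\theta,\quad g(x)=x,\quad\theta^*=\tfrac12,\quad x^1=1,\quad\gamma_k=1/k.$$

Then (A1) and (A2) hold, and $x^*=\frac12$. On the event $\{\xi_1\le-\frac12\}$, which has positive probability, $\theta^1=0$ and $x^2=0$. Since $g(0)=0$, later observations only add constants to the objective in (3). Thus $x^k=\theta^k=0$ for all $k\ge2$ on this event, and both conclusions of [1, Thm. 2] fail. The same happens for Algorithm 2 under any schedule with $\gamma_1=1$.

### B. Consistency does not suffice for monotone maps

Take

$$K=\mathbb R^2,\quad F(x;\theta)=(-\theta,0)^T,\quad\theta^*=0,\quad x^1=(0,1)^T,\quad\gamma_k=\tfrac12k^{-3/5},\quad\epsilon_k=k^{-1/3}.$$

Then $x^*=0$, and (A3) and (A4) hold. The more restrictive classical conditions hold too: both sequences decrease, $\gamma_k/\epsilon_k\to0$, and (2) is satisfied.

Put $a_k=\gamma_k\epsilon_k$. The second coordinate $x_2^k=\prod_{j<k}(1-a_j)$ is deterministic and strictly decreases to $0$. By interpolation, choose a bounded continuous function $g$ of $x_2$ alone with $g(x^k)=k^{-1/4}$.

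Now $\theta^k$ is the projection onto $[0,1]$ of a centered normal variable with variance $1/\sum_{j\le k}j^{-1/2}$. So $\mathbb E[\theta^k]$ has exact order $k^{-1/4}$, and the estimates are bounded and consistent. However, $u_k\triangleq\mathbb E[x_1^k]$ satisfies

$$u_{k+1}=(1-a_k)u_k+a_k\,\mathbb E[\theta^k]/\epsilon_k,$$

and $\mathbb E[\theta^k]/\epsilon_k\to\infty$. For any $b$, we eventually have $u_{k+1}-b\ge(1-a_k)(u_k-b)$. Since $\sum_ka_k=\infty$, this gives $\liminf_ku_k\ge b$. Thus $u_k\to\infty$, and $x^k$ does not converge in mean to any point.

If we instead choose $g(x^k)=k^{-1/6}$, then $\mathbb E[d_k]$ has exact order $\epsilon_k$, and the same argument gives $\liminf_ku_k>0$. So $o(\epsilon_k)$ cannot be replaced by $O(\epsilon_k)$ in Theorem 3.

## V. CONCLUDING REMARKS

Once their learning premises are stated, both convergence theorems of [1] follow from inequality (4). In the strongly monotone case, where the original argument was already short, (4) is immediate. The main saving is in the monotone case, where (4) comes from averaging two inequalities.

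The segment also explains why condition (2) disappears. The usual bound on the increments of the Tikhonov path is a multiple of $(\epsilon_{k-1}-\epsilon_k)/\epsilon_k$, whose sum diverges. The increments along the segment are a multiple of $\epsilon_{k-1}-\epsilon_k$, whose sum telescopes. Theorem 3 therefore also covers schedules that violate (2), such as $\gamma_k=k^{-2/3}$ and $\epsilon_k=k^{-1/3}$.
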